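# THE EXACT CLASSES OF ENDPOINT FUNCTIONS FOR THE APPROXIMATE MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Euler approximations of optimal control problems with compact, possibly nonconvex control sets and with dynamics that are continuous in all variables and continuously differentiable in the state. Mordukhovich and Shvartsman proved the Approximate Maximum Principle (AMP) for uniformly upper subdifferentiable costs and inequality constraints. We determine exactly which locally Lipschitz endpoint functions satisfy the AMP for *every* such system and every additive $C^1$ term. There is one class for free-endpoint problems and a smaller one for constrained problems under the usual properness and consistency assumptions. Both are strictly larger than the uniformly upper subdifferentiable class, whereas strict differentiability of equality constraints cannot be relaxed. Inside each class the AMP holds with every Clarke subgradient. For every function outside it we construct a problem that violates the AMP at points of differentiability. For free endpoints we also describe all pairs of a continuous cost and an endpoint-dependent transversality rule for which the AMP always holds.

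**Key words.** optimal control, discrete approximations, approximate maximum principle, upper subgradients, generalized gradients, transversality conditions

**AMS subject classification.** 49K15, 49M25, 49J52, 93C55

## 1 Introduction and Preliminaries

This paper asks which nonsmooth costs and constraints are compatible with the maximum principle once time is discretized. The underlying model is the Mayer problem with endpoint constraints for the system $\dot z=f(t,z,u)$, $u\in U$, on $[0,1]$. Its Euler approximations are

$$
(P_N)\qquad\begin{cases}
\text{minimize }\varphi_0(z_N(1))\ \text{ subject to}\\
z_N(t+h_N)=z_N(t)+h_Nf(t,z_N(t),u_N(t)),\quad z_N(0)=z_0\in\mathbb R^d,\\
u_N(t)\in U,\quad t\in T_N:=\{0,h_N,\dots,1-h_N\},\quad h_N:=1/N,\\
\varphi_i(z_N(1))\le\gamma_{iN},\quad i=1,\dots,m,\\
|\varphi_i(z_N(1))|\le\delta_{iN},\quad i=m+1,\dots,m+r.
\end{cases}
$$

Here $N$ runs through an infinite subset of $\mathbb N$, $\gamma_{iN}\to0$, and $\delta_{iN}\downarrow0$. Until Section 5 all endpoint functions are locally Lipschitz.

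Put $H(t,z,p,u):=\langle p,f(t,z,u)\rangle$. Given reference processes $(\bar z_N,\bar u_N)$ and subgradients $z^*_{iN}$ of $\varphi_i$ at $\bar z_N(1)$, consider the adjoint system

$$
p_N(t)=p_N(t+h_N)+h_N\frac{\partial H}{\partial z}\big(t,\bar z_N(t),p_N(t+h_N),\bar u_N(t)\big),\qquad p_N(1)=-\sum_{i=0}^{m+r}\lambda_{iN}z_{iN}^*,\tag{1.1}
$$

with multipliers satisfying

$$
\sum_{i=0}^{m+r}\lambda_{iN}^2=1,\qquad\lambda_{iN}\ge0\ \ (0\le i\le m),\qquad\lambda_{iN}\big(\varphi_i(\bar z_N(1))-\gamma_{iN}\big)=O(h_N)\ \ (1\le i\le m).\tag{1.2}
$$

The *defect* in the maximum condition is

$$
\varepsilon_N(t):=\max_{u\in U}H(t,\bar z_N(t),p_N(t+h_N),u)-H(t,\bar z_N(t),p_N(t+h_N),\bar u_N(t)).
$$

The *AMP holds* for the given subgradients if $\max_{t\in T_N}\varepsilon_N(t)\to0$ for some multipliers (1.2). It holds *in the mean* if $h_N\sum_t\varepsilon_N(t)\to0$. In free-endpoint problems $m=r=0$ and $\lambda_{0N}=1$.

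We always assume the following.

**(H1)** $U$ is a compact metric space, $f$ and $\partial f/\partial z$ are continuous, and the trajectories $\bar z_N$ are uniformly bounded.

For constrained problems we add three assumptions, which follow [7, Theorem 4.4].

**(H2)** *Properness.* For each $q\in\mathbb N$,
$$\max_{t\in T_N}\ \min\{\operatorname{dist}(\bar u_N(t),\bar u_N(t'))\mid t'\in T_N,\ |t'-t|=qh_N\}\to0 .$$

**(H3)** *Consistency.* $h_N/\delta_{iN}\to0$ for $i>m$.

**(H4)** Each inequality constraint is either *essential*, meaning that its slack $\gamma_{iN}-\varphi_i(\bar z_N(1))$ is $O(h_N)$, or *unessential*, meaning that its slack divided by $h_N$ tends to infinity.

Properness as defined in [7] implies (H2), and (H4) always holds along a subsequence.

For smooth data the AMP is due to Gabasov and Kirillova [4] with free endpoints, and to Mordukhovich [5] with constraints. The work closest to ours is that of Mordukhovich and Shvartsman [7]; see also [6, Section 6.4]. They call $\varphi$ *uniformly upper subdifferentiable* around $\bar x$ if every $x$ near $\bar x$ admits a vector $x^*$ with

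$$
\varphi(v)-\varphi(x)\le\langle x^*,v-x\rangle+o(\|v-x\|),\tag{1.3}
$$

where the remainder is uniform in $x$. For such costs and inequality constraints, and for $C^1$ equality constraints, they prove the AMP with every Fréchet upper subgradient [7, Theorems 4.1 and 4.4]. They also exhibit one convex cost and one differentiable cost for which it fails [7, Examples 2.2 and 2.3]. Another version of the AMP for nonsmooth endpoint data was derived in [8].

These results give sufficient conditions and individual counterexamples. We know of no earlier necessary and sufficient condition on the endpoint functions, and our purpose is to find one.

We use Clarke's generalized gradient $\bar\partial\varphi(x)$, the convex hull of all limits of gradients $\nabla\varphi(x_k)$ with $x_k\to x$. The following standard facts will be needed; see [2, Chapter 2].

- The map $\bar\partial\varphi$ is locally bounded and has closed graph. Its values contain all Fréchet upper and lower subgradients.
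- One has $\bar\partial(-\varphi)=-\bar\partial\varphi$ and $\bar\partial(\varphi+\psi)\subset\bar\partial\varphi+\bar\partial\psi$.
- The set $\bar\partial\varphi(x)$ is a singleton exactly when $\varphi$ is strictly differentiable at $x$.
- By Lebourg's mean value theorem, the quotient
$$\Delta_t\varphi(x;a):=\frac{\varphi(x+ta)-\varphi(x)}t,\qquad t\ne0,$$
equals $\langle x^*,a\rangle$ for a generalized gradient $x^*$ at some point between $x$ and $x+ta$.

In particular,

$$
\liminf_{x\to\bar x,\ t\to0}\Delta_t\varphi(x;a)\ \ge\ \mu(a):=\min\{\langle x^*,a\rangle\mid x^*\in\bar\partial\varphi(\bar x)\}.\tag{1.4}
$$

A *test sequence* for $\varphi$ at $\bar x$ consists of points $x_k\to\bar x$, positive numbers $t_k\to0$, and vectors $x_k^*\in\bar\partial\varphi(x_k)$ converging to some $x^*$.

**Definition 1.1 (four local conditions).** *A locally Lipschitz function $\varphi\colon\mathbb R^n\to\mathbb R$ satisfies* (A), (B), (C), *or* (D) *at $\bar x$ if the corresponding assertion holds for every $a\in\mathbb R^n$ and every test sequence at $\bar x$:*

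**(A)** $\displaystyle\liminf_{t\downarrow0}\Delta_t\varphi(\bar x;a)=\mu(a)$;

**(B)** *if $\Delta_{-t_k}\varphi(x_k;a)\to\mu(a)$, then $\langle x^*,a\rangle=\mu(a)$;*

**(C)** $\displaystyle\inf_{s\ge1}\ \liminf_{k\to\infty}\Delta_{st_k}\varphi(x_k;a)\le\langle x^*,a\rangle$;

**(D)** $\displaystyle\liminf_{k\to\infty}\Delta_{t_k}\varphi(x_k;a)\le\langle x^*,a\rangle$.

Condition (A) says that $-\varphi$ is pseudo-regular; see [1]. Condition (D) is the pointwise form of (1.3). For $-\varphi$ it belongs to the theory of lower-$C^1$ and approximately convex functions [3, 9]. We have not found (B) or (C) in the literature. Condition (C) requires the upper estimate (1.3) only at *some* scale in each sufficiently long range of scales; see (3.1).

We say that an endpoint function is *built on* $\varphi$ if it has the form $\varphi(x)+g(x,y)$, where $z=(x,y)$, the dimension of $y$ is arbitrary, and $g\in C^1$. The extra variables allow, for example, a smooth running cost. A process is *needle-optimal* if no change of its control at a single mesh point lowers the cost.

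**Theorem 1.2 (exact classes for the AMP).** *Let $\varphi\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $\bar x\in\mathbb R^n$. Consider all sequences of problems and processes such that* (H1) *holds, $\bar x_N(1)\to\bar x$, one endpoint function is built on $\varphi$, and the others are $C^1$. In each row below, the conclusion holds for all such sequences of the indicated type and all choices of generalized gradients if and only if $\varphi$ satisfies the stated condition at $\bar x$.*

| | Problems and processes | Role of $\varphi$ | Conclusion | Condition |
|---|---|---|---|---|
| (i) | free endpoint, optimal | cost | AMP in the mean | (A) |
| (ii) | free endpoint, optimal | cost | AMP | (A) and (B) |
| (iii) | constrained, optimal, (H2)–(H4) | cost | AMP | (C) |
| (iv) | constrained, optimal, (H2)–(H4) | inequality constraint | AMP | (C) |
| (v) | constrained, optimal, (H2)–(H4) | equality constraint | AMP | strict differentiability |
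| (vi) | free endpoint, needle-optimal | cost | AMP | (D) |

*When the condition fails, there is a counterexample in which $\varphi$ is Fréchet differentiable at every $\bar x_N(1)$ and gradients are used in* (1.1).

By the last assertion, the same classes arise if one uses Fréchet upper subgradients, as in [7]. We also prove that

$$
\text{(D)}\ \Longrightarrow\ \text{(C)}\ \Longrightarrow\ \text{(A) and (B)}\ \Longrightarrow\ \text{(A)},
$$

and that no implication can be reversed, even for semialgebraic functions of two variables. Row (vi) shows that uniform upper subdifferentiability is exactly what an argument with single needles requires. Optimal processes allow more: there is a cost that always satisfies the constrained AMP and is uniformly upper subdifferentiable around *no* point.

The necessity assertions concern validity for all systems, and a particular system may satisfy the AMP with other functions. Our free-endpoint counterexamples use a drift that is only required to be continuous in time, as the hypotheses of [7] permit. The constrained ones use linear time-invariant systems. As in [7], no constraint qualification is imposed.

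Section 2 constructs the counterexamples. Section 3 compares the four conditions and proves a lemma on common scales, which allows several nonsmooth functions to be treated together. Section 4 establishes the AMP and completes the proof of Theorem 1.2. Section 5 treats continuous costs and arbitrary transversality rules.

## 2 Counterexamples

Fix $\varphi$ and $\bar x$. In each construction $L$ is a Lipschitz constant of $\varphi$ on an open ball containing all points involved. We first move a test sequence to points of differentiability and to convenient stepsizes.

**Lemma 2.1 (adjustment of test sequences).** *Let a test sequence and a vector $a$ be given. After passing to a subsequence, there are increasing primes $N_k$ and points $x_k'$ of Fréchet differentiability of $\varphi$ such that, with $h_k:=1/N_k$,*

$$
h_k/t_k\to1,\qquad\|x_k'-x_k\|=o(h_k),\qquad\sum_k\big(\|x_k'-\bar x\|+h_k\big)<\infty,
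$$

*and $\lim\langle\nabla\varphi(x_k'),a\rangle\le\langle x^*,a\rangle$. The opposite inequality can be arranged instead. For each fixed $s\neq0$,*
$$\Delta_{sh_k}\varphi(x_k';a)-\Delta_{st_k}\varphi(x_k;a)\to0 .$$

**Proof.** The minimum and maximum of $\langle\cdot,a\rangle$ on $\bar\partial\varphi(x_k)$ are attained at limits of gradients. Hence there is $x_k'$ within $t_k/k$ of $x_k$ with $\langle\nabla\varphi(x_k'),a\rangle\le\langle x_k^*,a\rangle+1/k$, and similarly for the opposite inequality. The ratio of consecutive primes tends to $1$, so there are primes with $N_kt_k\to1$. Now pass to a sufficiently sparse subsequence. The last assertion follows from the Lipschitz property. □

After applying the lemma we write $x_k$ for $x_k'$ and discard finitely many indices whenever necessary.

Prime values of $N$ let one fixed system reach a prescribed point on each mesh. If $\sum\|\xi_k\|<\infty$, then the continuous function $c(t):=\sum_j\xi_j\cos(2\pi N_jt)$ satisfies

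$$
h_k\sum_{t\in T_{N_k}}c(t)=\xi_k\quad\text{for all }k.\tag{2.1}
$$

Indeed, the mean of $\cos(2\pi N_jt)$ over $T_{N_k}$ is $1$ if $N_k$ divides $N_j$ and is $0$ otherwise.

The first two examples use the system

$$
\dot x=c(t)+ua,\qquad\dot y=c_0(t)+u,\qquad x(0)=\bar x,\quad y(0)=0,\quad u\in\{0,1\}.\tag{2.2}
$$

It satisfies (H1), and its adjoint trajectories are constant.

**Example 2.2 (failure of (A) or (D)).** *If* (A) *fails at $\bar x$, there is a free-endpoint problem with cost built on $\varphi$ and optimal processes with $\bar x_N(1)\to\bar x$ whose defects are bounded away from zero at all mesh points. If* (D) *fails, the same is true with needle-optimal processes.*

**Proof.** Suppose that (A) fails in direction $a$. By (1.4) there are numbers
$$\mu(a)<b<b'<\liminf_{t\downarrow0}\Delta_t\varphi(\bar x;a).$$
Multiplying $a,b,b'$ by a small positive number, we may assume that $\Delta_s\varphi(\bar x;a)>b'$ for all $s\in(0,1]$.

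Apply Lemma 2.1 to the test sequence with constant point $\bar x$, steps $1/k$, and a constant generalized gradient attaining $\mu(a)$. This gives $\|x_k-\bar x\|=o(h_k)$ and $\lim\langle\nabla\varphi(x_k),a\rangle<b$.

In (2.2) put $c_0=0$ and choose $c$ by (2.1) with $\xi_k=x_k-\bar x$. Minimize $\varphi(x)-by$. A control taking the value $1$ exactly $j$ times leads to $(x_k+jh_ka,\,jh_k)$. For $j\ge1$ and large $k$, its cost exceeds that of $\bar u\equiv0$ by at least
$$(b'-b)jh_k-2L\|x_k-\bar x\|>0 .$$
Thus $\bar u\equiv0$ is optimal. The adjoint vector is $(-\nabla\varphi(x_k),b)$, so at every mesh point the defect is $b-\langle\nabla\varphi(x_k),a\rangle$, which has a positive limit.

If (D) fails, Lemma 2.1 gives a sequence and a number $b$ with
$$\lim\langle\nabla\varphi(x_k),a\rangle<b<\liminf\Delta_{h_k}\varphi(x_k;a).$$
In the same construction $\bar u\equiv0$ is then needle-optimal, and the formula for the defect is unchanged. □

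**Example 2.3 (failure of (B)).** *If* (B) *fails at $\bar x$, there is a free-endpoint problem with cost built on $\varphi$ such that $\bar x_N(1)\to\bar x$ and every sequence of optimal controls violates the AMP.*

**Proof.** Write $\mu=\mu(a)$ for a direction in which (B) fails. Since $x^*\in\bar\partial\varphi(\bar x)$, failure means $\langle x^*,a\rangle>\mu$. Lemma 2.1 yields

$$
\Delta_{-h_k}\varphi(x_k;a)\to\mu<\lim\langle\nabla\varphi(x_k),a\rangle.\tag{2.3}
$$

Choose $(c,c_0)$ by (2.1) with $\xi_k=(x_k-\bar x-h_ka,\,-h_k)$. The reachable endpoints of (2.2) are then
$$(x_k+sa,\,s),\qquad s\in S_k:=\{-h_k,0,h_k,\dots,1-h_k\}.$$
For $\rho>0$ let $\omega(\rho)$ be the least nonnegative number such that

$$
\varphi(x_k+sa)-\varphi(x_k)-\mu s\ge-\omega(\rho)|s|\quad\text{for all }k\text{ and all }s\in S_k\text{ with }|s|\le\rho .
$$

The function $\omega$ is bounded and nondecreasing. It tends to zero as $\rho\downarrow0$: nonzero elements $s\in S_k$ can tend to zero only if $k\to\infty$, and then (1.4) applies to $s>0$ and (2.3) to $s=-h_k$.

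The function $\tilde\omega(\rho):=\rho^{-1}\int_\rho^{2\rho}\omega$, with $\tilde\omega(0)=0$, is a continuous nondecreasing majorant of $\omega$. Hence
$$G(s):=s^2+\int_0^{2|s|}\tilde\omega(\rho)\,d\rho$$
is $C^1$, with $G(0)=G'(0)=0$ and $G(s)\ge s^2+|s|\,\omega(|s|)$ for $s\ne0$.

Minimize $\varphi(x)-\mu y+G(y)$. Its value at the endpoint with parameter $s$ exceeds its value at $s=0$ by at least $s^2$. The optimal controls are therefore those taking the value $1$ exactly once. At that mesh point the defect is $\langle\nabla\varphi(x_k),a\rangle-\mu$, which has a positive limit by (2.3). □

With constraints no drift is needed. The perturbations $\gamma_{iN}$ can place the endpoint and also limit the number of needles available.

**Example 2.4 (failure of (C)).** *If* (C) *fails at $\bar x$, there are constrained problems for a linear time-invariant system that satisfy* (H1)–(H4), *have $\bar x_N(1)\to\bar x$, and violate the AMP even in the mean. The function built on $\varphi$ may be chosen to be the cost, an inequality constraint, or an equality constraint. All other endpoint functions are affine.*

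**Proof.** By Lemma 2.1 there are a sequence and a number $b$ with
$$\lim\langle\nabla\varphi(x_k),a\rangle<b<\liminf_k\Delta_{jh_k}\varphi(x_k;a)\quad\text{for every }j\in\mathbb N .$$
Choose integers $q_k\to\infty$ so slowly that $q_kh_k\to0$ and

$$
\varphi(x_k+jh_ka)-\varphi(x_k)>bjh_k,\qquad j=1,\dots,q_k.\tag{2.4}
$$

Consider the system
$$\dot x=v+ua,\qquad\dot y=u,\qquad\dot w=v_0,\qquad(x,y,w)(0)=(\bar x,0,0),$$
with $u\in\{0,1\}$ and $(v_0,v)\in[-1,1]^{n+1}$. The affine coordinates $\xi=(\xi_0,\dots,\xi_n):=(w,\,x-\bar x-ya)$ satisfy $\dot\xi=(v_0,v)$. Put $K:=L+1$ and
$$\Phi:=\varphi(x)-\varphi(\bar x)-by+K\sum_{i=0}^n\xi_i .$$
Let $\xi^k:=(w_k,\,x_k-\bar x)$, with $w_k$ chosen so that $\Phi=\sqrt{h_k}$ at $(\xi,y)=(\xi^k,0)$. Then $\xi^k\to0$. Impose the endpoint constraints

$$
-\xi_i\le-\xi_i^k\quad(i=0,\dots,n),\qquad y\le q_kh_k.\tag{2.5}
$$

A reachable endpoint satisfying (2.5) has $y=jh_k$ with $0\le j\le q_k$, and at that endpoint
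$$\Phi-\sqrt{h_k}\ \ge\ \big[\varphi(x_k+jh_ka)-\varphi(x_k)-bjh_k\big]+\sum_{i=0}^n(\xi_i-\xi_i^k).$$
By (2.4) the right side is positive unless $(\xi,y)=(\xi^k,0)$. So the constant control $u=0$, $(v_0,v)=\xi^k$ is optimal in each of the following problems:

1. minimize $\Phi$ subject to (2.5);
2. minimize $-y$ subject to (2.5) and $\Phi\le\sqrt{h_k}$;
3. minimize $-y$ subject to (2.5) and $|\Phi|\le\sqrt{h_k}$.

Assumptions (H1)–(H4) hold. The bound on $y$ is unessential, and all other inequalities have zero slack.

Suppress the index $k$ on the multipliers. Let $\lambda$ be the multiplier of $\Phi$, and let $\alpha\ge0$ be that of the cost $-y$, with $\alpha=0$ in the first problem. Let $\beta_0,\dots,\beta_n,\beta\ge0$ be the multipliers of (2.5). The slackness condition in (1.2) gives $\beta\to0$. Write $\nabla\varphi(x_k)=(g_1,\dots,g_n)$ and $g_0:=0$. Then

$$
H=\big[\alpha+\lambda\big(b-\langle\nabla\varphi(x_k),a\rangle\big)-\beta\big]u+\sum_{i=0}^n\big[\beta_i-\lambda(K+g_i)\big]v_i .
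$$

The defect does not depend on $t$. Suppose it tends to zero. Since $\xi^k$ tends to the center of the cube, each coefficient of $v_i$ tends to zero. As $1\le K+g_i\le2K$, this gives $\liminf\lambda\ge0$. The coefficient of $u$ has nonpositive upper limit, so $\alpha\to0$ and $\lambda\to0$. Hence also $\beta_i\to0$ for all $i$, contrary to the normalization in (1.2). □

## 3 Upper Estimates at Selected Scales

We first record a uniform form of (C). If (C) holds at $\bar x$, then for every $a$ and $\eta>0$ there are $q\ge1$ and $\rho>0$ such that

$$
\min_{1\le s\le q}\Delta_{st}\varphi(x;a)\le\langle x^*,a\rangle+\eta\quad\text{whenever }\|x-\bar x\|<\rho,\ \ 0<t<\rho,\ \ x^*\in\bar\partial\varphi(x).\tag{3.1}
$$

Otherwise violations of (3.1) with $q=k$ and $\rho=1/k$ would give a test sequence contradicting (C).

Each of (A)–(D) is unaffected by introducing variables on which $\varphi$ does not depend. Each is also unaffected by adding a function that is strictly differentiable at the reference point, since this shifts all quotients and all pairings with generalized gradients by the same constant, up to $o(1)$. In particular, the conditions pass from $\varphi$ to functions built on it.

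**Proposition 3.1 (relations between the conditions).** *Let $\varphi$ be locally Lipschitz.*

(a) *$\varphi$ is uniformly upper subdifferentiable around $\bar x$ if and only if* (D) *holds at all points near $\bar x$.*

(b) *At a given point, strict differentiability implies* (D), (D) *implies* (C), *and* (C) *implies* (A) *and* (B).

(c) *If both $\varphi$ and $-\varphi$ satisfy* (A) *and* (B) *at $\bar x$, then $\varphi$ is strictly differentiable at $\bar x$.*

(d) *If $\varphi$ is convex, or is differentiable at $\bar x$, then* (A) *at $\bar x$ implies strict differentiability there.*

**Proof.** (a) At a point of differentiability the vector in (1.3) must be the gradient. Taking limits and convex combinations extends (1.3) to all $x^*\in\bar\partial\varphi(x)$, which gives (D). Conversely, let (D) hold on a closed ball. If (1.3) were not uniform there for generalized gradients, we would find $x_k,v_k,x_k^*$ violating it by a fixed multiple of $t_k:=\|v_k-x_k\|\to0$. Along a subsequence $x_k$, $x_k^*$ and $(v_k-x_k)/t_k$ converge, contradicting (D).

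(b) The first two implications are immediate. Assume (C). Applying it with $x_k=\bar x$ and a generalized gradient attaining $\mu(a)$, and using (1.4), we obtain (A).

To prove (B), let $\Delta_{-t_k}\varphi(x_k;a)\to\mu(a)$. Apply (3.1) in direction $-a$ with $t=t_k/q$. For large $k$ it gives $s_k\in[t_k/q,t_k]$ with
$$\Delta_{-s_k}\varphi(x_k;a)\ge\langle x_k^*,a\rangle-\eta .$$
The quotient $\Delta_{-t_k}\varphi(x_k;a)$ is a weighted mean of this quotient, with weight at least $1/q$, and the quotient over the rest of the segment. Both are at least $\mu(a)-o(1)$ by (1.4). Hence $\Delta_{-s_k}\varphi(x_k;a)\to\mu(a)$, and so $\langle x^*,a\rangle\le\mu(a)+\eta$. Since $\eta$ is arbitrary and $x^*\in\bar\partial\varphi(\bar x)$, condition (B) follows.

(c) Condition (A) for $-\varphi$ in direction $-a$ gives $t_k\downarrow0$ with $\Delta_{-t_k}\varphi(\bar x;a)\to\mu(a)$. By (B) with $x_k=\bar x$, the form $\langle\cdot,a\rangle$ is constant on $\bar\partial\varphi(\bar x)$. This holds for all $a$, so the set is a singleton.

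(d) In the convex case (A) says that the maximum and minimum of every linear form on $\bar\partial\varphi(\bar x)$ agree. In the differentiable case it says that $\mu$ is linear. Either way the set is a singleton. □

By (d) and Example 2.2, the failure found in [7, Examples 2.2 and 2.3] occurs, for a suitable system and an added linear term, with *every* convex or differentiable locally Lipschitz function that is not $C^1$.

Condition (C) gives each function its own good scales, whereas a constrained problem needs one scale that is good for all functions at once. The next lemma provides it.

**Lemma 3.2 (common scales).** *Let $\varphi_1,\dots,\varphi_l$ satisfy* (C) *at $\bar x$. Take test sequences for them with the same $x_k$ and $t_k$, and with $x_{ik}^*\to x_i^*$. For any $a$, $\eta>0$ and $R\ge1$ there are $s\ge R$ and a subsequence along which*
$$\lim_k\Delta_{st_k}\varphi_i(x_k;a)\le\langle x_i^*,a\rangle+\eta,\qquad i=1,\dots,l .$$

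**Proof.** By the Arzelà–Ascoli theorem we may assume that
$$\psi_{ik}(s):=\frac{\varphi_i(x_k+st_ka)-\varphi_i(x_k)}{t_k}$$
converges locally uniformly on $[0,\infty)$ to a Lipschitz function $\psi_i$. Let $\kappa_i$ be the infimum of the slopes of all chords of $\psi_i$. Condition (C) gives $\kappa_i\le\langle x_i^*,a\rangle$. The function $\theta_i(s):=\psi_i(s)-\kappa_is$ is nondecreasing and vanishes at zero.

*Step 1. Each $\theta=\theta_i$ has the following property:*

**(P)** for every $\sigma>0$ there is $q\ge1$ such that, for all sufficiently large $T$, some $s\in[T,qT]$ satisfies $\theta(s)\le\sigma s$.

Drop the index $i$. Choose a chord of $\psi$, over $[s_1,s_2]$, with slope less than $\kappa+\sigma/3$. For large $k$, Lebourg's theorem gives $\tau_k\in[s_1,s_2]$ and $y_k^*\in\bar\partial\varphi(x_k+\tau_kt_ka)$ with $\langle y_k^*,a\rangle<\kappa+\sigma/3$.

Take $q$ from (3.1) for the tolerance $\sigma/3$. For a fixed $T>0$ apply (3.1) at $x_k+\tau_kt_ka$ with $t=Tt_k$. For large $k$ we obtain $r_k\in[T,qT]$ with
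$$\psi_k(\tau_k+r_k)-\psi_k(\tau_k)\le(\kappa+2\sigma/3)\,r_k .$$
If $(\tau,s)$ is a cluster point of $(\tau_k,r_k)$, monotonicity gives
$$\theta(s)\le\theta(\tau+s)\le\theta(s_2)+2\sigma s/3 .$$
This is at most $\sigma s$ once $T\ge3\theta(s_2)/\sigma$.

*Step 2. If two nonnegative nondecreasing functions $\theta,\theta'$ have property* (P), *so does their sum.*

Take $q$ for $\theta$ with tolerance $\sigma/2$, and then $q'$ for $\theta'$ with tolerance $\sigma/(2q)$. For large $T$ choose $s'\in[qT,qq'T]$ with $\theta'(s')\le\sigma s'/(2q)$. Next choose $s\in[s'/q,s']$ with $\theta(s)\le\sigma s/2$. Then $s\in[T,qq'T]$ and $\theta'(s)\le\theta'(s')\le\sigma s/2$.

Consequently $\theta_1+\dots+\theta_l$ has property (P). There is therefore $s\ge R$ with $\psi_i(s)/s\le\kappa_i+\eta$ for all $i$, which proves the lemma. □

**Corollary 3.3 (sums and limits).** *Condition* (C) *at $\bar x$ is preserved by finite linear combinations with nonnegative coefficients. It also passes from $\varphi_j$ to $\varphi$ if the Lipschitz constants of $\varphi-\varphi_j$ near $\bar x$ tend to zero.*

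**Proof.** For the first assertion, split $x_k^*$ by the sum rule, make the summands converge along a subsequence, and apply Lemma 3.2. For the second, let $\varphi-\varphi_j$ have Lipschitz constant $\eta$. Every generalized gradient of $\varphi$ is within $\eta$ of one of $\varphi_j$, and their quotients differ by at most $\eta\|a\|$. Thus (C) holds for $\varphi$ with error at most $2\eta\|a\|$. □

The next construction uses a parabolic cusp, an idea taken from Spingarn's example of a subdifferential that is submonotone but not strictly submonotone [9].

**Example 3.4 (the four classes are different).** *There are locally Lipschitz semialgebraic functions $\chi_1,\chi_2,\chi_3$ on $\mathbb R^2$, satisfying* (D) *away from the origin, such that at the origin*

- *$\chi_1$ satisfies* (C) *but not* (D);
- *$\chi_2$ satisfies* (A) *and* (B) *but not* (C);
- *$\chi_3$ satisfies* (A) *but not* (B).

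**Proof.** Let $S(s):=\int_0^s\max\{0,4\tau(1-\tau)\}\,d\tau$. Then $S=0$ on $(-\infty,0]$, $S=2/3$ on $[1,\infty)$, $0\le S'\le1=S'(1/2)$, and $S'$ has Lipschitz constant $4$. Writing $\rho:=x^2$, put

$$
\begin{aligned}
\chi_1(x,y)&:=-|y|+\rho\,S(y/\rho),\\
\chi_2(x,y)&:=-\max\{|y|,\rho\}+\tfrac12\rho^2S(y/\rho^2),\\
\chi_3(x,y)&:=-|y|+\rho^2S\big((y-\rho)/\rho^2\big),
\end{aligned}
$$

where the second terms are zero for $x=0$. Away from the origin each function is a concave function plus a $C^1$ function, so (D) holds there.

Near the origin, differentiation gives $\partial\chi_i/\partial x=O(|x|)$ and $|\partial\chi_i/\partial y|\le1$. Also $\chi_i=-|y|+O(x^2)$. Thus $\bar\partial\chi_i(0)=\{0\}\times[-1,1]$ and $\mu(a)=-|a_2|$, and (A) holds. Along test sequences the first component of $a$ contributes only $o(1)$. By homogeneity it suffices to consider $a=(0,\pm1)$. We write $(x_k,y_k)$ for the test points, $\rho_k:=x_k^2$, and $y_k^*$ for the second component of the generalized gradient. In the three violations below, $x_k=1/k$.

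*The function $\chi_1$.* Take $y_k=0$, $y_k^*=-1$, $t_k=\rho_k$, and $a=(0,1)$. The quotient equals $-1/3>-1$, so (D) fails.

To verify (C), pass to a subsequence of a given test sequence along which either $t_k/\rho_k\to0$ or $\rho_k\le Mt_k$ for a constant $M$. In the first case, concavity of $-|y|$ and the Lipschitz bound for $S'$ give
$$\Delta_{t_k}\chi_1\le a_2y_k^*+2t_k/\rho_k .$$
In the second case the term $\rho S$ contributes at most $M/s$ to $\Delta_{st_k}\chi_1$. If $|y_k|>\rho_k$, then $y_k^*=-\operatorname{sgn}y_k$, and $-|y|$ contributes at most $a_2y_k^*$ by concavity. If $|y_k|\le\rho_k$, it contributes at most $-1+2M/s\le a_2y_k^*+2M/s$. Hence $\Delta_{st_k}\chi_1\le a_2y_k^*+3M/s$, and (C) follows as $s\to\infty$.

*The function $\chi_2$.* Near the origin its $y$-derivative is $1$ for $y<-\rho$, lies in $[0,1/2]$ for $|y|<\rho$, and is $-1$ for $y>\rho$. For $a=(0,1)$ the quotient in (B) is nonnegative unless $y_k>\rho_k$. For $a=(0,-1)$ it is at least $-1/2$ unless $y_k<-\rho_k$. In both cases convergence to $-1$ forces $a_2y_k^*=-1$ for large $k$. This proves (B).

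Now take $y_k=\rho_k^2/2$, $t_k=\rho_k^{3/2}$, and $a=(0,-1)$. Then $a_2y_k^*=-1/2$, while $\Delta_{st_k}\chi_2\to0$ for every fixed $s\ge1$. So (C) fails.

*The function $\chi_3$.* Take $y_k=\rho_k+\rho_k^2/2$, $t_k=\rho_k$, and $a=(0,1)$. Then $\Delta_{-t_k}\chi_3=-1+\rho_k/3\to-1$, while $y_k^*=0$. So (B) fails. □

**Example 3.5 (nowhere uniformly upper subdifferentiable functions).** *There is a locally Lipschitz function on $\mathbb R^2$ that satisfies* (C) *everywhere and is uniformly upper subdifferentiable around no point.*

**Proof.** Choose a dense sequence $z_j\in\mathbb R^2$ with distinct second coordinates, and put
$$\varphi(z):=\sum_j2^{-j}(1+\|z_j\|)^{-2}\chi_1(z-z_j).$$
On bounded sets the series converges uniformly, and the Lipschitz constants of its tails tend to zero. Corollary 3.3 gives (C) everywhere. The function $\chi_1$ is $C^1$ off the line $y=0$, so the sum of all terms except the $j$th is strictly differentiable at $z_j$. Hence (D) fails at every $z_j$, and Proposition 3.1(a) applies. □

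**Example 3.6 (no upper subgradients).** *There is a locally Lipschitz function on $\mathbb R$ that satisfies* (A) *and* (B) *everywhere and has no Fréchet upper subgradient at zero.*

**Proof.** Put $\varphi(0):=0$ and
$$\varphi(x):=|x|\,\sigma(x),\qquad\sigma(x):=\tfrac14\big(3\sin\log\log(e+1/|x|)-1\big)\in[-1,\tfrac12].$$
This even function is $C^1$ away from zero, and $\varphi'(x)=\sigma(x)\operatorname{sgn}x+o(1)$ as $x\to0$. Both extreme values of $\sigma$ occur arbitrarily near zero. Thus there is no Fréchet upper subgradient at zero, $\bar\partial\varphi(0)=[-1,1]$, and (A) holds.

By symmetry it suffices to check (B) for $a=1$. Suppose the mean of $\varphi'$ over $[x_k-t_k,x_k]$ tends to $-1$. We have $\varphi'\ge-1-o(1)$ to the right of zero and $\varphi'\ge-\frac12-o(1)$ to the left. So the fraction of the interval lying to the left tends to zero, and $0<t_k\le2x_k$ for large $k$. The mean over $[x_k-t_k/4,x_k]\subset[x_k/2,x_k]$ also tends to $-1$. The oscillation of $\varphi'$ on $[x_k/2,x_k]$ tends to zero, and therefore $\varphi'(x_k)\to-1$. □

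## 4 AMP with Arbitrary Generalized Gradients

We begin with the standard linearization along a reference process. Let $X_N(t)$ be the product of the matrices $I+h_N\frac{\partial f}{\partial z}(\tau,\bar z_N(\tau),\bar u_N(\tau))$ over $\tau\in T_N$ with $\tau>t$, later times standing on the left. Put

$$
F_N(t,u):=X_N(t)f(t,\bar z_N(t),u),\qquad w_N(t,u):=F_N(t,u)-F_N(t,\bar u_N(t)).
$$

Since $p_N(t+h_N)=X_N(t)^{\mathsf T}p_N(1)$, we have

$$
\varepsilon_N(t)=\max_{u\in U}\langle p_N(1),w_N(t,u)\rangle.\tag{4.1}
$$

**Lemma 4.1 (needle variations).** *Assume* (H1). *Every subsequence has a further subsequence along which $\max_{T_N\times U}\|F_N-F\|\to0$ for some continuous $F$ on $[0,1]\times U$. There are also $\rho_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, both independent of $N$, such that*

$$
\Big\|z_N(1)-\bar z_N(1)-h_N\sum_{t\in T_N}w_N(t,u_N(t))\Big\|\le\rho\,\omega(\rho)\tag{4.2}
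$$

*whenever $0<\rho\le\rho_0$ and $u_N$ differs from $\bar u_N$ at no more than $\rho/h_N$ mesh points.*

**Proof.** The functions $X_N$ and $\bar z_N$ are bounded and Lipschitz on the mesh, uniformly in $N$. Applying the Arzelà–Ascoli theorem to their interpolants gives the first assertion.

For small $\rho_0$, the discrete Gronwall inequality keeps $z_N$ within distance $1$ of $\bar z_N$ and gives $\|e(t)\|\le C\rho$ for $e:=z_N-\bar z_N$. We have
$$e(t+h_N)=\Big(I+h_N\frac{\partial f}{\partial z}(t,\bar z_N,\bar u_N)\Big)e(t)+h_N\big[f(t,\bar z_N,u_N)-f(t,\bar z_N,\bar u_N)\big]+h_NR(t).$$
Where the controls agree, $R(t)=o(\rho)$ uniformly, by uniform continuity of $\partial f/\partial z$ on compact sets. At the remaining points, at most $\rho/h_N$ in number, $R(t)=O(\rho)$. Solving the recursion gives (4.2). □

**Theorem 4.2 (AMP for free-endpoint problems).** *Let $m=r=0$, assume* (H1), *and take any $z_N^*\in\bar\partial\varphi_0(\bar z_N(1))$. Impose the conditions below on $\varphi_0$ at every cluster point of $\{\bar z_N(1)\}$.*

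(a) *Under* (A), *optimal processes satisfy the AMP in the mean.*

(b) *Under* (A) *and* (B), *optimal processes satisfy the AMP.*

(c) *Under* (D), *needle-optimal processes satisfy the AMP.*

**Proof.** It suffices to find, within any subsequence, a further subsequence along which the conclusion holds. We may thus assume that $\bar z_N(1)\to\bar z$, $z_N^*\to z^*\in\bar\partial\varphi_0(\bar z)$, and $F_N\to F$. Let $\mu$ be given by (1.4) for $\varphi_0$ at $\bar z$, and let $L$ be a local Lipschitz constant.

Let $\nu_N$ be the uniform probability measure on the points $(t,\bar u_N(t))$, $t\in T_N$. We may also assume that $\nu_N$ converges weakly to a measure $\nu$ on $[0,1]\times U$. The first marginal of $\nu$ is Lebesgue measure, so its compact support $\Sigma$ projects onto $[0,1]$.

(a) We claim that

$$
\mu\big(F(t,v)-F(t,u)\big)\ge0\quad\text{for all }(t,u)\in\Sigma,\ v\in U.\tag{4.3}
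$$

Put $a:=F(t,v)-F(t,u)$ and fix $\eta>0$. The set $O$ of all $(\tau,u')$ with $\|F(\tau,v)-F(\tau,u')-a\|<\eta$ is an open neighborhood of $(t,u)$. Hence $\liminf\nu_N(O)\ge\nu(O)>0$.

Fix a small $s<\min\{\nu(O),\rho_0\}$. For large $N$, set the control equal to $v$ at $\lfloor s/h_N\rfloor$ mesh points $\tau$ with $(\tau,\bar u_N(\tau))\in O$. By (4.2) the new endpoint is within $s(\eta+\omega(s))+o(1)$ of $\bar z+sa$. Optimality gives, in the limit,
$$\Delta_s\varphi_0(\bar z;a)\ge-L(\eta+\omega(s)).$$
Let $s\downarrow0$ and then $\eta\downarrow0$. Condition (A) yields (4.3).

Consider the continuous nonnegative function
$$E(t,u):=\max_{v\in U}\langle z^*,F(t,u)-F(t,v)\rangle .$$
It vanishes on $\Sigma$ by (4.3). By (4.1), $\varepsilon_N(t)=E(t,\bar u_N(t))+o(1)$ uniformly in $t$. Therefore $h_N\sum_t\varepsilon_N(t)\to\int E\,d\nu=0$.

(b) Let $\tau_N$ maximize $\varepsilon_N$, and assume that $(\tau_N,\bar u_N(\tau_N))\to(t,v)$. Choose $u$ with $(t,u)\in\Sigma$ and put $a:=F(t,v)-F(t,u)$. Replacing the single value $\bar u_N(\tau_N)$ by $u$ moves the endpoint by $-h_Na+o(h_N)$. Optimality, (4.3), and (1.4) give, in turn,

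$$
\limsup\Delta_{-h_N}\varphi_0(\bar z_N(1);a)\le0\le\mu(a)\le\liminf\Delta_{-h_N}\varphi_0(\bar z_N(1);a).
$$

So these quotients tend to $\mu(a)=0$, and (B) yields $\langle z^*,a\rangle=0$. Consequently
$$\varepsilon_N(\tau_N)\to E(t,v)=\langle z^*,a\rangle+E(t,u)=0 .$$

(c) This is the argument of [7, Theorem 4.1]. Let $(\tau_N,v_N)$ realize the largest defect in (4.1), and assume that $w_N(\tau_N,v_N)\to a$. Needle-optimality and (4.2) give $\liminf\Delta_{h_N}\varphi_0(\bar z_N(1);a)\ge0$. By (D), the largest defect tends to $-\langle z^*,a\rangle\le0$. □

For constrained problems we follow the scheme of [5, 7]: combine needles, separate convex sets, and split each equality constraint into two inequalities. The new point is that the number of needles is chosen by Lemma 3.2. All endpoint functions may be nonsmooth simultaneously.

**Theorem 4.3 (AMP for problems with endpoint constraints).** *Let $(\bar z_N,\bar u_N)$ be optimal for $(P_N)$, with locally Lipschitz $\varphi_i$, and assume* (H1)–(H4). *At every cluster point of $\{\bar z_N(1)\}$, let the cost and the essential inequality functions satisfy* (C), *and let the equality functions be strictly differentiable. Then the AMP holds for every choice of $z_{iN}^*\in\bar\partial\varphi_i(\bar z_N(1))$, with zero multipliers for the unessential inequalities.*

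**Proof.** Let $\Lambda$ be the compact set of unit vectors $\lambda$ with $\lambda_i\ge0$ for $i\le m$ and $\lambda_i=0$ for unessential $i$. Every sequence in $\Lambda$ satisfies (1.2). We must show that $\min_{\lambda\in\Lambda}\max_t\varepsilon_N(t)\to0$, so we may again pass to subsequences freely.

Replace each equality constraint by the pair $\pm\varphi_i\le\delta_{iN}$, with generalized gradients $\pm z_{iN}^*$. Both functions satisfy (C). Along a subsequence each new inequality is essential or unessential. The two slacks add up to $2\delta_{iN}$, so by (H3) at most one is essential. Its multiplier, with the appropriate sign, serves as the multiplier of the equality constraint, and the normalization is preserved. We may therefore assume that $r=0$.

Let $I$ consist of $0$ and the essential indices. Assume that $\bar z_N(1)\to\bar z$, $z_{iN}^*\to z_i^*$, and $F_N\to F$. Assume also that the compact sets $w_N(T_N\times U)$ converge to a compact set $W$ in the Hausdorff metric. We claim that

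$$
\text{no }a\in\operatorname{co}W\text{ satisfies }\langle z_i^*,a\rangle<0\text{ for all }i\in I.\tag{4.4}
$$

Suppose that a convex combination $a=\sum_{j=1}^J\alpha_jw^j$ of points $w^j\in W$ satisfies $\langle z_i^*,a\rangle\le-2\eta<0$ for all $i\in I$. Put $R:=\sum_j\|w^j\|$, and let $L$ be a common Lipschitz constant near $\bar z$. Lemma 3.2 gives a fixed $s>LR/\eta$ and a subsequence with

$$
\lim_N\Delta_{sh_N}\varphi_i(\bar z_N(1);a)\le-\eta,\qquad i\in I.\tag{4.5}
$$

Write $w^j=\lim w_N(\tau_{jN},v_{jN})$. Apply (H2) at $\tau_{jN}$ with $q=1,\dots,\lceil s\rceil$. Since $F$ is uniformly continuous, we obtain for each $j$ a collection of $\lceil s\rceil$ distinct mesh points $\tau$, depending on $N$, with $w_N(\tau,v_{jN})\to w^j$.

From the $j$th collection select $\lfloor\alpha_js\rfloor$ points. The selections can be made disjoint, because their total size is at most $s$. Set the control equal to $v_{jN}$ on the $j$th selection. By (4.2) the new endpoint is
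$$z_N(1)=\bar z_N(1)+h_N(sa+e)+o(h_N),\qquad\|e\|\le R .$$
Together with (4.5) this gives
$$\limsup_N\frac{\varphi_i(z_N(1))-\varphi_i(\bar z_N(1))}{h_N}\le-\eta s+LR<0,\qquad i\in I .$$
The unessential constraints remain satisfied, since their values change by $O(h_N)$. For large $N$ the new process is feasible and has lower cost. This contradiction proves (4.4).

The convex set $\{(\langle z_i^*,a\rangle)_{i\in I}\mid a\in\operatorname{co}W\}$ thus misses the open negative orthant. Separation gives a unit vector $(\lambda_i)_{i\in I}$ with $\lambda_i\ge0$ and $\sum_{i\in I}\lambda_i\langle z_i^*,w\rangle\ge0$ for all $w\in W$. With these multipliers, (4.1) and the Hausdorff convergence give $\max_t\varepsilon_N(t)\to0$. □

**Proof of Theorem 1.2.** The conditions pass to functions built on $\varphi$, and $C^1$ functions satisfy all of them. Sufficiency therefore follows from Theorems 4.2 and 4.3.

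Example 2.2 gives necessity in (i) and (vi). Examples 2.2 and 2.3 give it in (ii), and Example 2.4 gives it in (iii) and (iv).

For (v), suppose that $\varphi$ is not strictly differentiable at $\bar x$. By Proposition 3.1(b) and (c), one of $\varphi$ and $-\varphi$ violates (C). Apply the third problem of Example 2.4 to that function, noting that $\Phi$ and $-\Phi$ define the same equality constraint.

In all these counterexamples $\varphi$ is Fréchet differentiable at the reference endpoints. □

## 5 AMP for Continuous Costs and Arbitrary Transversality Rules

One might still hope to enlarge the class of costs by dropping Lipschitz continuity or by devising a different subdifferential. For free-endpoint problems with continuous costs we show that neither helps, as long as the transversality vector is determined by the computed endpoint.

Let $\varphi\colon\mathbb R^n\to\mathbb R$ be continuous and let $\zeta\colon\mathbb R^n\to\mathbb R^n$ be any map. Call $\zeta$ a *valid rule* for $\varphi$ if the AMP holds with

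$$
-p_N(1)=\big(\zeta(\bar x_N(1)),0\big)+\nabla g(\bar z_N(1))
$$

for every sequence of optimal processes satisfying (H1), in every free-endpoint problem with cost $\varphi(x)+g(x,y)$, $g\in C^1$.

**Theorem 5.1 (all valid transversality rules).** *A map $\zeta$ is a valid rule for a continuous function $\varphi$ if and only if $\varphi$ is locally Lipschitz, $\varphi$ satisfies* (A) *and* (B) *everywhere, and $\zeta(x)\in\bar\partial\varphi(x)$ for all $x$. The same holds for the AMP in the mean, with* (B) *omitted.*

**Proof.** Sufficiency follows from Theorem 4.2. For necessity, assume first only that $\zeta$ is valid in the mean.

*Step 1. For all $x$ and $a$,*

$$
\liminf_{t\downarrow0}\Delta_t\varphi(x;a)\le\langle\zeta(x),a\rangle.\tag{5.1}
$$

Otherwise choose $b$ strictly between the two sides, and rescale $a$ and $b$ so that $\Delta_s\varphi(x;a)>b$ on $(0,1]$. Use (2.2) with zero drift, initial state $(x,0)$, and cost $\varphi-by$. The zero control is optimal, and its defect equals $b-\langle\zeta(x),a\rangle>0$ at every mesh point. This is a contradiction.

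*Step 2. The map $\zeta$ is locally bounded.*

Suppose that $x_k\to\bar x$ and $\|\zeta(x_k)\|\to\infty$. Let $\omega$ be the modulus of continuity of $\varphi$ on the closed ball of radius $2$ about $\bar x$. Choose a nondecreasing function $\alpha\colon(0,1]\to(0,1]$ with $\omega(\alpha(s))<s$. Extend it by $0$ for $s\le0$ and by $\alpha(1)$ for $s>1$. Integrating it twice from zero gives a nondecreasing $C^1$ function $\vartheta\ge0$ with
$$0<\vartheta(s)\le1,\qquad\omega(\vartheta(s))<s\qquad(0<s\le1).$$

Let $N_k$ be the $k$th prime and $h_k:=1/N_k$. Replace $\{x_k\}$ by a subsequence with $\|x_k-\bar x\|\le2^{-k}$ and $\vartheta(h_k^2)\|\zeta(x_k)\|\to\infty$. Choose $c$ by (2.1) with $\xi_k=x_k-\bar x$. Minimize $\varphi(x)+y$ for the system

$$
\dot x=c(t)+\vartheta(t^2-w)\,u,\qquad\dot y=\|u\|,\qquad\dot w=2t,\qquad(x,y,w)(0)=(\bar x,0,0),
$$

where $U$ consists of the origin and the unit sphere of $\mathbb R^n$.

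The Euler scheme gives $t^2-w(t)=th_k$. The zero control leads to $x(1)=x_k$. Any other control raises $y(1)$ by at least $h_k$ and moves $x(1)$ by at most $\vartheta(h_k)$, which changes $\varphi$ by less than $h_k$. So the zero control is optimal.

Along this process $\partial f/\partial z=0$, and the adjoint trajectory is constant. At every mesh point $t\ge h_k$ the defect is therefore at least $\vartheta(h_k^2)\|\zeta(x_k)\|-1$. This tends to infinity, a contradiction.

*Step 3. Conclusion.*

Let $\|\zeta\|\le L$ on an open ball. Along any segment in that ball, (5.1) shows that the continuous function $s\mapsto\varphi(x+sa)-L\|a\|s$ has nonpositive lower right Dini derivative everywhere. Such a function is nonincreasing. Hence $\varphi$ is locally Lipschitz.

By (5.1) and (1.4),
$$\langle\zeta(x),a\rangle\ge\min\{\langle x^*,a\rangle\mid x^*\in\bar\partial\varphi(x)\}\quad\text{for all }a,$$
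and separation gives $\zeta(x)\in\bar\partial\varphi(x)$. At points of differentiability, (5.1) forces $\zeta(x)=\nabla\varphi(x)$. The counterexamples of Section 2 use only such points, so they apply to $\zeta$. Example 2.2 shows that (A) holds everywhere. If $\zeta$ is valid for the AMP itself, Example 2.3 shows that (B) holds everywhere too. □

Thus a continuous cost either admits no valid rule at all, or its valid rules are precisely the selections of its generalized gradient.
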